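# The Price of Dependence Across Periods in Empirical Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the policy obtained by solving a $\tau$-period Markov decision process with each disturbance distribution replaced by the empirical distribution of $n$ data values. Cooper and Rangarajan (2012) showed, under a Lipschitz condition with constant $\lambda$, that order $\lambda^2\tau^4\epsilon^{-2}\log\tau$ values per period yield an $\epsilon$-optimal policy at any fixed confidence level, however the data of different periods depend on one another. We determine how far this can be improved. With two actions and one initial state, the worst-case expected loss has order $\lambda\tau^2/\sqrt n$ under arbitrary dependence, so the exponent four is sharp. With independent data it has order $\lambda\tau/\sqrt n+\lambda\tau^2/n^{3/2}$, so the exponent falls to two for small $\epsilon$. For both schemes we give matching upper and lower bounds for every sample size and all finite numbers of actions and initial states, on arbitrary state spaces. We do the same when the Lipschitz condition is weakened to bounded oscillation. For independent trajectories, which include common random numbers, our bounds match for small and for large $n$.

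*Subject classifications:* dynamic programming: Markov; simulation: common random numbers; statistics: sample complexity.

## 1. Introduction

This article concerns finite-horizon Markov decision processes (MDPs) whose system equations and cost functions are known, but whose disturbance distributions are available only through data. The empirical approach substitutes empirical distributions for the unknown ones and applies backward induction. The *loss* of the resulting policy is its true expected cost minus the optimal expected cost.

Cooper and Rangarajan (2012), hereafter CR, bound this loss when disturbances are bounded and the costs and true value functions are Lipschitz in the disturbance. Their Theorem 1 shows that
$$n\ \ge\ \frac{(\tau^2+\tau)^2\lambda^2}{2\epsilon^2}\log\frac{2\tau}{\delta}\tag{1}$$
values per period give a loss of at most $\epsilon$ with probability at least $1-\delta$. Here $\lambda$ combines the Lipschitz constants with the lengths of the supports.

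The theorem is general in three ways. It allows any number of actions, it covers all states and times simultaneously, and it requires the data to be independent only *within* each period. CR suggest that dependence across periods may be useful in simulation, and they describe generating the data of every period from one sequence of uniform random numbers.

We show that each of these three freedoms, taken alone, forces the factor $\tau^4$ in (1). When all three are given up, $\tau^2$ is the correct factor for small $\epsilon$. Table 1 isolates the effect of dependence. Its second row assumes only that a single disturbance can change the optimal cost-to-go by at most $\lambda$.

**Table 1.** Order of the number of values per period that the empirical approach needs in the worst case, in units of $\lambda^2/\epsilon^2$. There are two actions and one initial state, and $\epsilon/\lambda$ is below a threshold that depends on $\tau$.

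| | Independent data | Independent trajectories | Arbitrary dependence |
|---|---|---|---|
| Lipschitz | $\tau^2$ | $\tau^2$ | $\tau^4$ |
| Bounded oscillation | $\tau^2$ | $\tau^3$ | no finite number |

The proof of (1) bounds the error in the value function and then pays a factor $\tau$ to convert it into a policy loss. Such a factor is classical (Singh and Yee 1994). We prove that with independent data, $A$ actions and one initial state, the correct factor is $\min\{\tau,\,1+\tau\log A/n\}$, however large the state space is. Our lower bounds come from machine repair models. In them the data suggest a profit that does not exist and hide a risk that does, so the policy pays again and again to protect the supposed profit.

We next discuss related work. For finite MDPs with a generative model, the empirical approach or a slight perturbation of it is minimax optimal up to logarithms (Azar et al. 2013, Agarwal et al. 2020, Li et al. 2024). Those bounds depend on the number of states and on the range of the costs.

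The closest work is Zurek and Chen (2024), on finite average-reward and discounted MDPs. Their bounds involve the spans of both the true and the empirical value functions. They also give an example in which the approach fails although the true span is bounded. Our examples likewise rely on an empirical value function that is much less regular than the true one. We obtain the worst-case order of this effect for every horizon $\tau\ge5$ and every sample size, and we show how it changes with dependence across periods.

Among studies with known system equations, Pla et al. (2026) give a nearly minimax variance-reduced algorithm for discounted problems with finitely many controlled states. Milz and Shapiro (2025) prove central limit theorems for a fixed problem. For inventory models, Xie et al. (2024) and Qin et al. (2026) use the special structure to improve substantially on the absolute guarantee of CR. We know of no earlier sharp bounds on the cost of dependence across periods.

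Several of our tools are borrowed. The quadratic correction in Lemma S-1 is a form of the total variance argument of Azar et al. (2013). Maximizing over action sequences along a fixed disturbance path is familiar from information relaxations (Brown et al. 2010). Choosing signs to fit a sample is a standard way to overfit in adaptive data analysis (Dwork et al. 2015). Orthogonal subspaces modulo two are a standard device in communication complexity (Kushilevitz and Nisan 1997). Our upper bound for trajectories uses an inequality of Bousquet et al. (2020).

In summary, we contribute (i) the worst-case order of the loss under independent sampling, with an explicit guarantee; (ii) a joint distribution of the data that makes (1) sharp, up to its logarithm, with two actions and one initial state; and (iii) bounds that place common random numbers between these extremes.

Sections 2 and 3 describe the model and the sampling schemes, §4 states the results, §5 presents the examples, and §6 concludes. Proofs are in §§S-1 and S-2.

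## 2. Markov Decision Processes

Periods are indexed $t=1,\dots,\tau$. The state space $\mathscr X$ is any measurable space. Each state $x$ has a nonempty set $\mathscr A(x)$ of at most $A$ actions, where $2\le A<\infty$. The disturbances $Z_1,\dots,Z_\tau$ are independent, and $Z_t$ has distribution function $F_t$ on $[0,1]$. In period $t$, state $x$, action $q$ and disturbance $z$ produce the cost $c_t(x,q,z)$ and the next state $\psi_t(x,q,z)$. All functions are measurable and all expected costs are finite.

Write $P_tf=\int f\,dF_t$. For a function $u$ of the state, write $P_tu(x,q)=\int u(\psi_t(x,q,z))\,dF_t(z)$. With $V_{\tau+1}=0$, the optimality equations are
$$g_t(x,q,z)=c_t(x,q,z)+V_{t+1}(\psi_t(x,q,z)),$$
$$W_t(x,q)=P_tg_t(x,q,\cdot),\qquad V_t(x)=\min_{q\in\mathscr A(x)}W_t(x,q).$$

We consider two conditions, each with a parameter $\lambda>0$ and each required for all $t,x,q,z,z'$.

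**(Lip)** $\quad|g_t(x,q,z)-g_t(x,q,z')|\le\lambda|z-z'|$.

**(Osc)** $\quad|g_t(x,q,z)-g_t(x,q,z')|\le\lambda$.

After the supports are rescaled, the hypotheses of Theorem 1 of CR imply (Lip), with $\lambda$ the largest of their constants $\lambda_t$. Condition (Lip) implies (Osc). Under (Osc), vector disturbances are also covered, because $\mathbb R^d$ is Borel isomorphic to $[0,1]$.

## 3. The Empirical Approach and Three Sampling Schemes

For each $t$, the data $Z_t^1,\dots,Z_t^n$ are i.i.d. with distribution $F_t$. Let $\hat F_t$ be their empirical distribution function. Replacing every $F_t$ by $\hat F_t$ in §2 defines $\hat P_t$, $\hat W_t$ and $\hat V_t$.

The *empirical policy* takes an action $\hat q_t(x)$ that minimizes $\hat W_t(x,\cdot)$, with ties broken by any measurable rule. Let $\tilde V_t(x)$ be its true expected cost-to-go. Given a set $\mathscr S$ of at most $N$ (state, time) pairs, chosen before the data are seen, the loss is
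$$\mathcal L=\max_{(x,t)\in\mathscr S}\big[\tilde V_t(x)-V_t(x)\big].$$
The symbols $\mathbb P$ and $\mathbb E$ refer to the randomness of the data.

We distinguish three sampling schemes, each more general than the one before.

1. *Independent data.* All $n\tau$ values are independent.
2. *Independent trajectories.* The vectors $(Z_1^i,\dots,Z_\tau^i)$, $i=1,\dots,n$, are i.i.d. This includes *common random numbers*, where $Z_t^i=F_t^{-1}(\zeta^i)$ for i.i.d. uniform variables $\zeta^i$.
3. *Arbitrary dependence.* Nothing further is assumed. This is the setting of CR.

The disturbances of the true MDP are independent in all three cases. Only the data differ.

Fix $\tau,n,A,N,\lambda$ and one of the two conditions. Let $R^{\rm ind}$, $R^{\rm traj}$ and $R^{\rm any}$ be the suprema of $\mathbb E\mathcal L$ over all MDPs that satisfy the condition, all sets $\mathscr S$, and all joint laws of the data in the respective scheme.

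## 4. Sharp Performance Guarantees

Logarithms are natural unless marked. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants. Let
$$K=\log N+\tau\log A.$$
For $0<k\le n$ define
$$\Phi(k)=\frac{\lambda\tau}{\sqrt n}\Big(1+\frac{\tau k}{n}\Big)\times\begin{cases}1&\text{under (Lip)},\\ \sqrt k&\text{under (Osc)},\end{cases}$$
and set $\Phi(k)=\Phi(n)$ for $k>n$.

**Theorem 1.** *Suppose $\tau\ge5$, $n\ge1$, $A\ge2$ and $N\ge1$. The following hold under either condition.*

1. $R^{\rm ind}\asymp\Phi(K/\tau)$.
2. $R^{\rm any}\asymp\Phi(n)$. *This has order $\lambda\tau^2/\sqrt n$ under (Lip) and $\lambda\tau^2$ under (Osc).*
3. $R^{\rm traj}\gtrsim\Phi(K)$, *and common random numbers suffice for this lower bound. Moreover,*
$$R^{\rm traj}\ \lesssim\ \frac{\lambda\tau^3K\log(2n)}{n}+\frac{\lambda\tau}{\sqrt n}\times\begin{cases}1&\text{under (Lip)},\\ \sqrt K&\text{under (Osc)}.\end{cases}\tag{2}$$
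*Consequently $R^{\rm traj}\asymp\Phi(K)$ if $n\le K$ or if $n/\log^2(2n)\ge\tau^4K^2$.*

*For each lower bound there is a finite MDP, which may depend on $n$, in which $\mathcal L$ is at least a universal constant times the stated bound with probability at least $1/16$. In the case (Lip), this MDP satisfies the hypotheses of Theorem 1 of CR.*

Part 2 shows that for fixed $\delta<1/16$ and $\epsilon\le\lambda\tau$, only the logarithm and the constant in (1) can be improved, even when $A=2$ and $N=1$. Part 1 gives the same conclusion for independent data if the number of actions is unrestricted (take $A\ge2^n$). It also gives that conclusion with two actions if all states must be covered (take $N\ge2^{\tau n}$).

The next theorem is an explicit form of the upper bound in part 1.

**Theorem 2.** *Suppose the data are independent and $\tau\ge1$. Fix $\delta\in(0,1)$, let $\ell=\log(3/\delta)$, and set*
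$$b=\frac{\lambda}{\sqrt n}\Big(\frac\tau2+\sqrt{\frac{\tau\ell}{2}}\Big)\ \text{ under (Lip)},\qquad b=\lambda\sqrt{\frac{\tau(3K+\ell)}{2n}}\ \text{ under (Osc)}.$$
*Then*
$$\mathbb P\Big[\mathcal L\le b\Big(8+\frac{18(2K+\ell)}{n}\Big)\Big]\ge1-\delta .$$

No regularity in the state or the action is required, and the size of $\mathscr X$ does not appear.

Let $n^*(\epsilon)$ be the smallest $n$ for which the worst-case expected loss is at most $\epsilon$. Solving the bounds of Theorem 1 for $n$ gives the following.

**Corollary 1.** *Suppose $\tau\ge5$, $A=2$, $N=1$ and $0<\epsilon\le\lambda\tau$.*

1. *With independent data, $n^*(\epsilon)\asymp\lambda^2\tau^2/\epsilon^2+(\lambda\tau^2/\epsilon)^{2/3}$ under either condition.*
2. *With arbitrary dependence, $n^*(\epsilon)\asymp\lambda^2\tau^4/\epsilon^2$ under (Lip). Under (Osc), no $n$ suffices if $\epsilon/(\lambda\tau^2)$ is below a universal constant.*
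3. *With independent trajectories and $\epsilon/\lambda$ below a threshold depending on $\tau$, we have $n^*(\epsilon)\asymp\lambda^2\tau^2/\epsilon^2$ under (Lip) and $n^*(\epsilon)\asymp\lambda^2\tau^3/\epsilon^2$ under (Osc).*

Thus, with two actions and one initial state, the Lipschitz condition improves the worst-case order only when the data are dependent.

Common random numbers can be costly even under (Lip) when data are scarce. Take $A=2$, $N=1$ and $n=\tau$. The worst-case loss has order $\lambda\sqrt\tau$ with independent data and $\lambda\tau^{3/2}$ with common random numbers. By parts 1 and 2 of Theorem 1, no dependence can increase the worst-case loss under (Lip) by a factor of larger order than $\tau$.

## 5. Application to Machine Repair Models

The lower bounds come from two models. In both, every $F_t$ is uniform on $[0,1]$ and the state includes the period. Let $T=\lfloor(\tau-1)/4\rfloor$, so that $T\ge\tau/8$. Periods not described below have one action and no cost.

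A machine is *up*, *down* or *retired*. At specified times a down machine must either be repaired at once, at cost $r$, or be retired. Retirement is free and permanent, and it ends all further costs.

### 5.1. A Model with a Design Phase

Fix an integer $k$ with $1\le k\le n$. We first define some payoff functions and the repair cost.

- Under (Lip) there is one function, $h_1(z)=\lambda(z-\tfrac12)$, and $r=\lambda T/(64\sqrt n)$.
- Under (Osc) there are $k$ functions. The function $h_j$ equals $\lambda/2$ on the left half of $[(j-1)/k,\,j/k)$, equals $-\lambda/2$ on the right half, and vanishes elsewhere. Here $r=\lambda T\sqrt k/(64\sqrt n)$.

There are $k$ failure modes. Mode $j$ occurs when the disturbance lies in $I_j=[(j-1)/(32n),\,j/(32n))$. The horizon has three phases.

*Design, in periods $1,\dots,2T$.* The actions write a design into the state. For each $t\in\{2T+1,\dots,3T\}$ and each mode $j$, the design says whether the pair $(t,j)$ is *guarded*. For each payoff period $t$ and each function $h_j$, it specifies a sign $\nu_{tj}\in\{-1,1\}$. This takes at most $2kT$ bits, of which at most $k$ are written per period. Each bit that installs a guard costs $r/(2nkT)$.

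*Operation, in periods $2T+1,\dots,3T+1$.* The machine starts down. At the beginning of each of these periods, a down machine is repaired or retired. In each period $t\le3T$, a machine that is then up goes down if a mode $j$ occurs for which $(t,j)$ is unguarded.

*Payoff, in periods $3T+2,\dots,4T+1$.* Unless the machine is retired, the cost in period $t$ is $\sum_j\nu_{tj}h_j(z)$.

In the *stationary version*, the guards and signs may not depend on $t$. A design then takes at most $2k$ bits, of which at most $\lceil k/T\rceil$ are written per period.

**Proposition 1.** *Use the general version with independent data, or the stationary version with common random numbers. With probability at least $1/16$, the loss from the initial state is at least*
$$r\Big(1+\frac{kT}{64n}\Big).\tag{3}$$
*On the same event, (3) also bounds from below the loss from the start of the operating phase, for at least one design.*

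### 5.2. A Model with Two Actions

Let $d=2n+4$, and let $w(z)\in\mathbb F_2^d$ consist of the first $d$ binary digits of $z$. Group the first $4T$ periods into $2T$ consecutive blocks of two. A block with disturbances $z,z'$ is *odd* if $w(z)\cdot w(z')=1$ in $\mathbb F_2$. The state stores $w(z)$ after the first period of a block and erases it after the second.

*Operation, in the first $T$ blocks.* The machine starts down. At the beginning of each block, a down machine is repaired or retired. An up machine goes down at the end of an odd block.

*Payoff, in the last $T$ blocks.* Unless the machine is retired, costs are as follows.

- Under (Lip), the first period of each block offers a choice of sign $\nu$ and costs $\nu\lambda(z-\tfrac12)$. We take $r=\lambda T/(64\sqrt n)$.
- Under (Osc), the second period of each block costs $0$ if the stored vector is zero. Otherwise it costs $\lambda/2$ if the block is odd and $-\lambda/2$ if it is not. We take $r=\lambda T/4$.

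**Proposition 2.** *There is a joint law of the data, i.i.d. uniform within each period, under which the loss from the initial state is at least $rT/4$ with probability at least $1/16$.*

In both models, every action has nonnegative expected cost and every state has an action with zero expected cost. Hence $V_t\equiv0$ and $g_t=c_t$, so the stated condition holds. In the case (Lip), the hypotheses of CR hold with Lipschitz constant $\lambda$ for the costs and $0$ for the value functions.

The examples use two features that those hypotheses permit: the system equations are discontinuous, and $r$ may exceed $\lambda$. Some irregularity is necessary. If (Lip) also holds with $\hat V_{t+1}$ in place of $V_{t+1}$, as in the bounded-demand inventory models of CR, then $\mathbb E\mathcal L\le\lambda\tau/\sqrt n$ under any dependence (see §S-1.1). Our lower bounds therefore do not apply to those inventory models.

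## 6. Conclusion

We determined the worst-case order of the loss of the empirical approach for independent and for arbitrarily dependent data, under both a Lipschitz and a bounded oscillation condition. The factor $\tau^4$ in the general guarantee of CR cannot be reduced under their hypotheses. For small $\epsilon$ it becomes $\tau^2$ when the data are independent and the numbers of actions and initial states are bounded.

For independent trajectories, our bounds do not match at intermediate sample sizes. We leave that range open.

## S-1. Proofs of the Upper Bounds

### S-1.1. Sensitivity Relations and Arbitrary Dependence

Define
$$G_t=\hat V_t-V_t,\qquad \Delta_t(x,q)=W_t(x,q)-V_t(x),\qquad e_t(x,q)=(\hat P_t-P_t)g_t(x,q,\cdot).$$
Because $\hat W_t=W_t+e_t+\hat P_tG_{t+1}$, we have
$$G_t(x)=\min_q\big\{\Delta_t+e_t+\hat P_tG_{t+1}\big\}(x,q),\tag{S-1}$$
and the minimum is attained at $\hat q_t(x)$. Since $\min_q\Delta_t(x,q)=0$,
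$$|G_t(x)|\le\max_q\big\{|e_t|+\hat P_t|G_{t+1}|\big\}(x,q).\tag{S-2}$$

Hold the data fixed. Let $(X_t,Q_t)$ be the states and actions of the empirical policy in the true MDP, started from $x$ at time $s$. Let $\mathrm E$ denote expectation over the true disturbances. Telescoping first $V_t$ and then $G_t$ gives
$$\begin{aligned}\tilde V_s(x)-V_s(x)&=\mathrm E\sum_{t\ge s}\Delta_t(X_t,Q_t)\\&=G_s(x)+\mathrm E\sum_{t\ge s}\big\{(P_t-\hat P_t)G_{t+1}-e_t\big\}(X_t,Q_t).\end{aligned}\tag{S-3}$$

Under (Osc), set $\gamma_t=\lambda$. Under (Lip), set $\gamma_t=\lambda\int_0^1|\hat F_t-F_t|\,dz$, and note that $\mathbb E\gamma_t\le\lambda/(2\sqrt n)$ because $\hat F_t(z)$ has variance at most $1/(4n)$. In both cases $|e_t|\le\gamma_t$; under (Lip) this follows by integration by parts.

Let $\Gamma=\sum_t\gamma_t$. By (S-2),
$$|G_t|\le\sum_{j\ge t}\gamma_j\le\Gamma.$$
Since $G_{\tau+1}=0$, relation (S-3) gives $\mathcal L\le2\tau\Gamma$. This proves the upper bound in part 2 of Theorem 1, essentially by the argument of CR.

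The expression in braces in (S-3) equals $(P_t-\hat P_t)(c_t+\hat V_{t+1}\circ\psi_t)$. If (Lip) also holds for $\hat V_{t+1}$, this is at most $\gamma_t$, and so $\mathcal L\le2\Gamma$. This proves the remark at the end of §5.

### S-1.2. Independent Data

Number the actions of each state $1,\dots,A$, with repetitions if needed. A *plan* is a pair $(x,s)\in\mathscr S$ together with a sequence of $\tau$ action numbers. There are at most $e^K$ plans. A plan and a vector $z\in[0,1]^\tau$ determine a path $(x_t,q_t)_{t\ge s}$ that does not depend on the data.

For bounded functions $u_t$, which may depend on the data, let
$$\mathsf M[u]=\int\max_{\rm plans}\sum_{t\ge s}u_t(x_t,q_t)\;dF_1(z_1)\cdots dF_\tau(z_\tau).$$
Every trajectory of the empirical policy follows some plan. Hence $\mathrm E\sum_{t\ge s}u_t(X_t,Q_t)\le\mathsf M[u]$ from every start in $\mathscr S$. By Jensen's inequality, and by bounding a maximum by a sum, for $\theta>0$ we have
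$$\mathbb E\,e^{\theta\mathsf M[u]}\le e^K\sup_{\text{fixed paths}}\mathbb E\exp\Big(\theta\sum_{t\ge s}u_t(x_t,q_t)\Big).\tag{S-4}$$
We will often use $2^\tau\le A^\tau\le e^K$.

**Lemma S-1.** *Suppose the data are independent, and fix $b,\ell>0$. Let $O_t=(|G_t|-b)^+$ and $o_t(x,q)=O_t(x)+\hat P_tO_{t+1}(x,q)$. With probability at least $1-e^{-\ell}$,*
$$\mathcal L\le2b+\frac{18b(2K+\ell)}{n}+3\mathsf M[|e|]+3\mathsf M[o].$$

*Proof.* Let $\bar G_t$ be $G_t$ truncated to $[-b,b]$, so that $|G_t-\bar G_t|=O_t$. Let $\varphi(y)=y-y^2/(4b)$. On $[-b,b]$ we have $\varphi\le b$ and $\frac12\le\varphi'\le\frac32$. Define
$$\xi_t=P_t\varphi(\bar G_{t+1})-\varphi(\hat P_t\bar G_{t+1}).$$

At $q=\hat q_t(x)$, relation (S-1) shows that $\bar G_t-\hat P_t\bar G_{t+1}$ differs from $\Delta_t\ge0$ by at most $|e_t|+o_t$. The mean value theorem gives
$$\varphi(\bar G_t)-\varphi(\hat P_t\bar G_{t+1})\ge\tfrac12\Delta_t-\tfrac32(|e_t|+o_t).$$
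Equivalently,
$$\tfrac12\Delta_t\le\varphi(\bar G_t)-P_t\varphi(\bar G_{t+1})+\xi_t+\tfrac32(|e_t|+o_t).$$
Sum this along the true trajectory and apply $\mathrm E$. The terms in $\varphi$ telescope, and $\varphi(\bar G_{\tau+1})=0$. By the first line of (S-3),
$$\mathcal L\le2b+2\mathsf M[\xi]+3\mathsf M[|e|]+3\mathsf M[o].\tag{S-5}$$

It remains to bound $\mathsf M[\xi]$. Fix $(t,x,q)$ and condition on the data of the periods after $t$. The function $f(z)=\bar G_{t+1}(\psi_t(x,q,z))$ is then fixed, and the period-$t$ data are still i.i.d. with law $F_t$.

Let $\mu=P_tf$, $\hat\mu=\hat P_tf$ and $\sigma^2=P_t(f-\mu)^2$. Because $\varphi$ is quadratic,
$$\xi_t(x,q)=\varphi(\mu)-\varphi(\hat\mu)-\frac{\sigma^2}{4b}\le\frac32(\mu-\hat\mu)^+-\frac{\sigma^2}{4b}.$$
With $\theta=n/(9b)$, this yields
$$e^{\theta\xi_t(x,q)}\le e^{-n\sigma^2/(36b^2)}\Big[1+\exp\Big(\sum_{i=1}^n\frac{\mu-f(Z_t^i)}{6b}\Big)\Big].$$

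The summands are independent and centered. Each has absolute value at most $1/3$ and variance $\sigma^2/(36b^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the inner exponential has conditional mean at most $e^{n\sigma^2/(36b^2)}$. Thus $e^{\theta\xi_t(x,q)}$ has conditional mean at most $2$.

Now fix a path. The term $\xi_t(x_t,q_t)$ depends only on the data of periods $t,\dots,\tau$. Integrating out periods $s,s+1,\dots,\tau$ in that order gives
$$\mathbb E\exp\Big(\theta\sum_{t\ge s}\xi_t(x_t,q_t)\Big)\le2^\tau.$$
By (S-4) and Markov's inequality, $\mathsf M[\xi]\le9b(2K+\ell)/n$ with probability at least $1-e^{-\ell}$. Substituting in (S-5) completes the proof. ∎

*Proof of Theorem 2.* By Lemma S-1, it suffices to show that $\mathsf M[|e|]+\mathsf M[o]\le2b$ with probability at least $1-2e^{-\ell}$.

Suppose (Lip) holds. Changing one of the $n\tau$ data values changes $\Gamma$ by at most $\lambda/n$. McDiarmid's inequality gives
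$$\mathbb P\big[\Gamma>\mathbb E\Gamma+\lambda\sqrt{\tau\ell/(2n)}\big]\le e^{-\ell}.$$
Outside this event $\Gamma\le b$, so $\mathsf M[|e|]\le b$ and $o\equiv0$.

Suppose (Osc) holds. Let $v=\lambda^2\tau/(4n)$ and $\theta=b/v$, so that
$$\theta^2v/2=3K+\ell,\qquad\theta b=2(3K+\ell).$$
Hoeffding's lemma gives $\mathbb E\,e^{\theta|e_t(x,q)|}\le2e^{\theta^2v/(2\tau)}$. By independence across periods and (S-4),
$$\mathbb P\big[\mathsf M[|e|]>b\big]\le e^{2K+\theta^2v/2-\theta b}\le e^{-\ell}.$$

Next, (S-2) and Jensen's inequality give
$$e^{\theta|G_t(x)|}\le\sum_qe^{\theta|e_t(x,q)|}\,\big(\hat P_te^{\theta|G_{t+1}|}\big)(x,q).$$
The function $G_{t+1}$ is independent of the period-$t$ data. Conditioning on those data and using backward induction, we obtain
$$\sup_x\mathbb E\,e^{\theta|G_t(x)|}\le(2A)^\tau e^{\theta^2v/2}\le e^{5K+\ell}.$$
Since $y^+\le e^{\theta y}/\theta$, it follows that $\mathbb EO_t(x)\le e^{-K-\ell}/\theta$ for every $x$ and $t$. By independence, the same bound holds for $\mathbb E\,\hat P_tO_{t+1}(x,q)$.

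Summing over plans and periods gives
$$\mathbb E\,\mathsf M[o]\le\frac{2\tau e^{-\ell}}{\theta}=\frac{\tau be^{-\ell}}{3K+\ell}\le be^{-\ell}.$$
Hence $\mathbb P[\mathsf M[o]>b]\le e^{-\ell}$. ∎

*Proof of the upper bound in part 1 of Theorem 1.* Theorem 2 bounds the $(1-\delta)$-quantile of $\mathcal L$. If $K/\tau\le n$, that bound is at most a universal constant times $\ell^{3/2}\Phi(K/\tau)$. Integrating over $\delta\in(0,1)$ gives $\mathbb E\mathcal L\lesssim\Phi(K/\tau)$. If $K/\tau>n$, use the bound of §S-1.1. ∎

### S-1.3. Independent Trajectories

We use the following result, in which $\|\cdot\|_p$ is the $L^p$ norm.

**Lemma S-2** (Bousquet et al. 2020, Theorem 4). *Let $\chi_1,\dots,\chi_n$ be functions of independent variables $D_1,\dots,D_n$. Suppose that for each $i$:*

- $|\mathbb E[\chi_i\mid D_i]|\le M$ *almost surely;*
- $\mathbb E[\chi_i\mid D_j,\ j\ne i]=0$ *almost surely;*
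- *changing one $D_j$ with $j\ne i$ changes $\chi_i$ by at most $\beta'$.*

*Then for $p\ge2$,*
$$\Big\|\sum_i\chi_i\Big\|_p\le12\sqrt2\,pn\beta'\lceil\log_2n\rceil+4M\sqrt{pn}.$$

*Proof of (2).* Condition (Osc) holds in both cases. Let $D_i=(Z_1^i,\dots,Z_\tau^i)$, $\beta=\lambda\tau^2/n$ and $m=\lambda\tau\sqrt{K/n}$.

*Step 1: stability.* Changing one $D_i$ changes $e_t$ by at most $\lambda/n$. For a fixed function $u$ with $|u|\le\lambda(\tau-t)$, it changes $\hat P_tu$ by at most $2\lambda(\tau-t)/n$. Since $|G_{t+1}|\le\lambda(\tau-t)$, induction in (S-1) shows that every $G_t(x)$ changes by at most
$$\sum_{j=0}^{\tau-1}\frac{(1+2j)\lambda}{n}=\beta.$$

*Step 2: first-order terms.* The expected maximum absolute value of at most $e^K$ centered sub-Gaussian variables with variance proxy $\lambda^2/(4n)$ is at most
$$\lambda\sqrt{\frac{K+\log2}{2n}}\le\lambda\sqrt{K/n}.$$
Applying this in each period gives $\mathbb E\,\mathsf M[|e|]\le m$.

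By iterating (S-2), $\max_{(x,s)\in\mathscr S}|G_s(x)|$ is at most the average, over $(i_1,\dots,i_\tau)\in\{1,\dots,n\}^\tau$, of
$$\max_{\rm plans}\sum_{t\ge s}|e_t(x_t,q_t)|,$$
where the paths are driven by $z_t=Z_t^{i_t}$.

Fix the indices and condition on $D_{i_1},\dots,D_{i_\tau}$. The paths are now fixed. These trajectories contribute at most $\lambda\tau/n$ in absolute value to each $e_t(x_t,q_t)$. The other trajectories contribute a centered sub-Gaussian variable as above. Therefore
$$\mathbb E\max_{(x,s)\in\mathscr S}|G_s(x)|\le m+\beta.$$
The same argument for a single pair gives $\mathbb E|G_t(x)|\le m+\beta$ for every $(x,t)$.

*Step 3: the remainder.* Fix $(t,x,q)$ and let $f(z)=G_{t+1}(\psi_t(x,q,z))$. Define
$$f_i(z)=\mathbb E[f(z)\mid D_j,\ j\ne i],\qquad \chi_i=P_tf_i-f_i(Z_t^i).$$
By Step 1, $(P_t-\hat P_t)f$ is within $2\beta$ of $n^{-1}\sum_i\chi_i$. By Steps 1 and 2, Lemma S-2 applies with $\beta'=2\beta$ and $M=2(m+\beta)$.

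Take $p=K$, which exceeds $2$ because $\tau\ge5$. Since $m\sqrt{K/n}\le\beta K$, we obtain
$$\|(P_t-\hat P_t)f\|_K\lesssim\beta K\log(2n).$$
The expected maximum absolute value of at most $e^K$ variables is at most $e$ times their largest $L^K$ norm. Summing over periods gives
$$\mathbb E\,\mathsf M\big[|(P_t-\hat P_t)G_{t+1}|\big]\lesssim\tau\beta K\log(2n).$$

Under (Osc), inserting Steps 2 and 3 in (S-3) gives (2). Under (Lip), bound each of $|G_s|$ and $\sum_t|e_t|$ by $\Gamma$ instead. ∎

## S-2. Proofs of the Lower Bounds

The first lemma measures the profit that the data wrongly suggest.

**Lemma S-3.** *Let $h_j$ and $r$ be as in §5.1. Let $Y^*=\sum_t\sum_j|\hat P_th_j|$, where $t$ ranges over any $T$ periods. Under any dependence across periods, $\mathbb P[Y^*\ge2r]\ge9/64$.*

*Proof.* Let $S=\hat P_th_j$, which has mean zero. The kurtosis $\kappa$ of $h_j(Z_t)$ is $9/5$ under (Lip) and $k\le n$ under (Osc). Thus
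$$\mathbb ES^4=\Big(3+\frac{\kappa-3}{n}\Big)\|S\|_2^4\le4\|S\|_2^4,$$
and Hölder's inequality gives $\mathbb E|S|\ge\|S\|_2/2$.

Let $\Sigma=\sum_{t,j}\|\hat P_th_j\|_2$. Then $\mathbb EY^*\ge\Sigma/2$ and $\|Y^*\|_2\le\Sigma$. The Paley–Zygmund inequality yields
$$\mathbb P[Y^*\ge\Sigma/8]\ge\tfrac{9}{16}\cdot\tfrac14.$$
Finally, $\Sigma=\lambda T/\sqrt{12n}$ under (Lip) and $\Sigma=\frac12\lambda T\sqrt{k/n}$ under (Osc). In both cases $\Sigma/8\ge2r$. ∎

*Proof of Proposition 1.* Call one of the $kT$ pairs $(t,j)$ *seen* if some period-$t$ data value lies in $I_j$. Each pair is seen with probability at most $1/32$. By Markov's inequality, more than half of them are seen with probability at most $1/16$.

Define $Y^*$ using the payoff periods. By Lemma S-3, with probability at least $9/64-1/16>1/16$, we have $Y^*\ge2r$ and at least half of the pairs are unseen. We work on this event.

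The empirical profit of a design is $Y=-\sum_{t,j}\nu_{tj}\hat P_th_j$, and $Y\le Y^*$. Call a design *fitted* if it guards exactly the seen pairs and has $Y=Y^*$. A fitted design exists. This is also true in the stationary version, because common random numbers give every period the same data.

*The loss under a fitted design.* With such a design, the machine never goes down in the empirical MDP. In every operating period, repairing a down machine therefore has empirical cost-to-go $r-Y^*<0$, whereas retiring it has cost-to-go $0$. So the empirical policy always repairs.

In the true MDP the payoff phase has mean zero. The policy pays for the initial repair, and each unseen pair causes a further repair with probability $1/(32n)$. The true cost from the start of the operating phase is thus at least (3). Since $V_t\equiv0$, this cost is the loss.

*The empirical policy chooses a fitted design.* All guards together cost less than $r/n$. A fitted design followed by one repair therefore has empirical cost strictly less than
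$$r-Y^*+r/n\le0.\tag{S-6}$$
Hence an empirically optimal policy makes the initial repair.

Suppose its design leaves a seen pair unguarded. Then, in the empirical MDP, the machine goes down at least once with probability at least $1/n$. Condition on the disturbances of the operating phase. The expected total cost is always at least $r-Y^*$. If the machine goes down, it is either retired or repaired again, so the expected total cost is at least $\min\{r,\,2r-Y^*\}=2r-Y^*$. The empirical cost of the policy is therefore at least $r-Y^*+r/n$. By (S-6), it is not optimal.

So the chosen design guards every seen pair, and its empirical cost is the cost of its guards plus $r-Y$. Optimality forces it to install no other guards and to have $Y=Y^*$. It is therefore fitted. Guard costs are nonnegative, so the loss from the initial state is at least (3). ∎

*Proof of Proposition 2.* Let $U$ be a uniformly random $n\times d$ matrix over $\mathbb F_2$. If $U$ has rank $n$, choose $U'$ uniformly among the $n\times d$ matrices of rank $n$ with $U(U')^\top=0$. Such matrices exist because $d\ge2n$. If $U$ has smaller rank, set $U'=U$.

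We claim that $U'$ is also uniform. For any invertible $d\times d$ matrix $H$, the map
$$(U,U')\mapsto\big(U(H^{-1})^\top,\;U'H\big)$$
preserves the joint law conditional on rank $n$. Right multiplication by invertible matrices is transitive on the matrices of rank $n$. So $U'$ is conditionally uniform on those matrices. On the complementary event $U'=U$, and the claim follows.

In the first period of every block, use the rows of $U$ as the first $d$ binary digits of the $n$ data values. In the second period, use the rows of $U'$. Draw all other digits, and the data of any remaining periods, independently and uniformly. The data of each period are then i.i.d. uniform.

A union bound over the nonzero combinations of rows gives
$$\mathbb P[\operatorname{rank}U<n]\le2^{n-d}\le1/16.$$
Suppose $U$ has rank $n$. Then every row of $U$ is nonzero and is orthogonal to every row of $U'$. Consequently, in the empirical MDP started at the beginning of any block, no block is ever odd.

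Under (Osc), the empirical profit of the payoff phase is then $\lambda T/2=2r$. Under (Lip) it is the quantity $Y^*$ of Lemma S-3, taken over the first periods of the payoff blocks. In either case, with probability at least $9/64-1/16>1/16$, the rank is $n$ and this profit is at least $2r$.

On that event, every repair has negative empirical cost-to-go, so the empirical policy always repairs. In the true MDP the payoff phase has mean zero, and each block is odd with probability $(1-2^{-d})/2\ge1/4$. The loss is therefore at least
$$r\Big(1+\frac{T-1}{4}\Big)\ge\frac{rT}{4}.\qquad∎$$

*Completion of the proof of Theorem 1.* Because $T\ge\tau/8$, the bound in Proposition 2 satisfies $rT/4\gtrsim\Phi(n)$. This proves the lower bound in part 2. Similarly, the quantity (3) is $\gtrsim\Phi(k)$. It remains to choose $k$. Let $a=\lfloor\log_2A\rfloor\ge1$.

For part 1, take
$$k=\min\Big\{n,\ \max\Big\{a,\ \Big\lfloor\frac{\log_2N}{2T}\Big\rfloor\Big\}\Big\}\gtrsim\min\{n,K/\tau\}.$$
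If $k\le a$, the model of §5.1 has at most $A$ actions, and we let $\mathscr S$ contain only its initial state. Otherwise $2^{2kT}\le N$. In that case we replace the design phase by idle periods, and let $\mathscr S$ consist of the starting states of the operating phase, one for each design. This model has two actions. In both cases Proposition 1 gives $\mathcal L\gtrsim\Phi(K/\tau)$ with probability at least $1/16$.

For part 3, use the stationary version with
$$k=\min\Big\{n,\ \max\Big\{Ta,\ \Big\lfloor\frac{\log_2N}{2}\Big\rfloor\Big\}\Big\}\gtrsim\min\{n,K\}.$$
Either $\lceil k/T\rceil\le a$ or $2^{2k}\le N$. The same two constructions then give $\mathcal L\gtrsim\Phi(K)$ with probability at least $1/16$.

If $n\le K$, this lower bound matches the upper bound in part 2. If $n/\log^2(2n)\ge\tau^4K^2$, then $n\ge K$ and the first term of (2) is at most $\lambda\tau/\sqrt n$, so it matches (2). ∎

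## References

Agarwal A, Kakade S, Yang LF (2020) Model-based reinforcement learning with a generative model is minimax optimal. *Proc. Conf. Learning Theory*.

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3):325–349.

Bousquet O, Klochkov Y, Zhivotovskiy N (2020) Sharper bounds for uniformly stable algorithms. *Proc. Conf. Learning Theory*. arXiv:1910.07833.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4):785–801.

Cooper WL, Rangarajan B (2012) Performance guarantees for empirical Markov decision processes with applications to multiperiod inventory models. *Oper. Res.* 60(5):1267–1281.

Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A (2015) Preserving statistical validity in adaptive data analysis. *Proc. 47th ACM Sympos. Theory Comput.*

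Kushilevitz E, Nisan N (1997) *Communication Complexity* (Cambridge University Press, Cambridge, UK).

Li G, Wei Y, Chi Y, Chen Y (2024) Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Oper. Res.* 72(1):203–221.

Milz J, Shapiro A (2025) Central limit theorems for sample average approximations in stochastic optimal control. arXiv:2508.01942.

Pla C, Richard H, Abeille M, Perchet V (2026) Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

Qin H, Simchi-Levi D, Zhu R (2026) Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Singh SP, Yee RC (1994) An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16(3):227–233.

Xie Y, Ma W, Xin L (2024) VC theory for inventory policies. arXiv:2404.11509.

Zurek M, Chen Y (2024) The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616.
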